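\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\mcX}{\mathcal{X}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Uniform ergodicity of non-reversible parallel tempering\\
from a quadratic martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-reversible parallel tempering (NRPT) samples a difficult target by passing
states along a ladder of distributions that begins at a tractable reference.
Surjanovic, Syed, Bouchard-C\^ot\'e and Campbell proved that, under efficient
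local exploration, the target component of NRPT with $N+1$ chains converges
geometrically on the time scale $(\Lambda+2)N$ as $N\to\infty$, uniformly in the
initial state. Here $\Lambda$ is the global communication barrier. Their argument
locates the poles of a Laplace transform and estimates a contour integral. We
prove the same theorem using one quadratic martingale, Markov's inequality and
explicit couplings. The bound on the constant improves from $106$ to $e$, and
third moments of the energy are replaced by first moments. The method also gives
a closed-form bound for every finite $N$ and every annealing schedule.
\end{abstract}

\section{Introduction}

A Markov chain that makes only local moves can remain for a very long time in
one mode of its target distribution. Parallel tempering (PT)
\cite{geyer,hukushima} counters this by running $N+1$ chains, whose stationary
laws lead from a simple reference $\pi_0$ to the target $\pi_1$, and letting
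neighbouring chains exchange states. In non-reversible PT (NRPT)
\cite{okabe,syed}, the even and odd pairs of neighbours take turns, so a state
keeps travelling in one direction until an exchange is rejected.

Surjanovic, Syed, Bouchard-C\^ot\'e and Campbell \cite{ssbc} turned this picture
into a convergence rate. Under a model called efficient local exploration (ELE),
they bounded the total variation error of the target chain, as $N\to\infty$, by
the tail of a hitting time $\tau_\infty$ of a persistent random walk in
continuous time. Their main result \cite[Theorem 4.5]{ssbc} shows that this tail
decays with log rate at least $1/(\Lambda+2)$ and with a prefactor
$C(\Lambda)\le106$, where $\Lambda\ge1$ is the global communication barrier (GCB).

Most of their proof is devoted to the tail. It derives an integral equation,
identifies the Laplace transform of its solution by a contraction argument,
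excludes poles with Rouch\'e's theorem, shifts a Bromwich contour, and bounds the
resulting oscillatory integral through a long series of explicit estimates. The
limit $N\to\infty$ is taken in Skorokhod space, starting from a scaling limit
in \cite{syed}.

\bigskip\noindent\textbf{Our contributions.}
We give a short proof of the whole of \cite[Theorem 4.5]{ssbc} that needs none of
these steps. Let $U$ be the position of the walk multiplied by its velocity. It
increases at unit speed and changes sign at rate $\Lambda$, from which one sees
that
\[
  \Lambda U(t)^2+U(t)-t \quad\text{is a martingale.}
\]
Since $\Lambda u^2+u$ varies by at most $\Lambda+5/4$ on $[-1,1]$, the expected
time remaining until $\tau_\infty$ never exceeds $\Lambda+5/4$. This alone forces
an exponential tail with prefactor $e$. In the same coordinate, the walk for
finite $N$ is the recursion $u\mapsto1\pm u$, which can be compared with $U$ path
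by path.

Section~\ref{sec:prelim} describes the algorithm. Section~\ref{sec:infinite}
states the main theorem. Section~\ref{sec:finite} introduces the walk for finite
$N$ and records a non-asymptotic bound that follows by the same method. We
conclude in Section~\ref{sec:discussion}. The appendices contain complete proofs,
which use no result from \cite{ssbc} or \cite{syed}.

\bigskip\noindent\textbf{Related work.}
The theorem is due to \cite{ssbc}, and so is the idea of coupling two runs of PT
through their energies and following the ancestry of the target state. We reprove
that reduction using random maps, in the manner of \cite{propp}. The GCB, the
stationary form of ELE, the asymptotics of the rejection rates and the limiting
process come from \cite{syed}, which also computes the mean round-trip time for
finite $N$. We know of no proof of the theorem other than that of \cite{ssbc}.
(The thesis \cite{thesis} also treats the convergence of NRPT; we have consulted
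only its abstract.) Other work on PT gives guarantees of a different kind, such
as spectral gap estimates \cite{woodard,rudzis} or uniform ergodicity through a
Doeblin minorization \cite{yu}.

The ingredients of our argument are classical. The limiting walk is a reflected
telegraph process, whose construction from a Poisson process goes back to Kac
\cite{kac}. Its mean hitting time is known to be quadratic in the starting point;
see \cite{angelani} and \cite[Theorem 2]{marchione}. Our martingale is a
restatement of that fact. Merging position and direction into one signed
coordinate is a device from \cite{dhn}. The passage from a bounded mean residual
life to a tail of the form $e^{1-t/M}$ is standard in reliability theory; see,
e.g., \cite{klefsjo}. What we add is the observation that these elementary facts
suffice for the full theorem, with better constants.

\section{Preliminaries}\label{sec:prelim}

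We recall the setting of \cite{ssbc} and keep most of its notation.

\subsection{Annealing}
Let $\pi_0$ and $\pi_1$ be mutually absolutely continuous distributions on a
standard Borel space $\mcX$. We use the same symbols for their densities, taken
to be positive with respect to a common measure. The \emph{energy} and the
\emph{annealing path} are
\[
  V=\log\pi_0-\log\pi_1,\qquad
  \pi_\beta\propto\pi_0e^{-\beta V}=\pi_0^{1-\beta}\pi_1^{\beta},
  \quad 0\le\beta\le1 .
\]
A \emph{schedule} is a sequence $0=\beta_0<\dots<\beta_N=1$ with $N\ge1$, and we
put $\delta_n=\beta_{n+1}-\beta_n$. Where \cite{ssbc} assumes third moments of
$V$, the following is enough for us.

\begin{assumption}\label{as:moment}
$\pi_0(|V|)+\pi_1(|V|)<\infty$.
\end{assumption}

\subsection{Parallel tempering}
The state of NRPT after $m$ iterations is $\bar X_m=(X_m^0,\dots,X_m^N)$.
Iteration $m\ge1$ has two moves. In the \emph{exploration} move, each component
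$n$ is updated independently by a $\pi_{\beta_n}$-invariant kernel
$K^{(\beta_n)}$. In the \emph{communication} move, for each $0\le n<N$ with the
parity of $m-1$, the components $x^n$ and $x^{n+1}$ are swapped with the
Metropolis probability
\begin{equation}\label{eq:alpha}
  \alpha_n(\bar x)=\exp\bigl(-\delta_n\,(V(x^n)-V(x^{n+1}))_+\bigr).
\end{equation}
Both moves preserve $\bar\pi=\pi_{\beta_0}\times\dots\times\pi_{\beta_N}$. We
measure the error of the target chain by
\[
  d_N(m)=\sup_{\bar\mu}\,\sup_{B}\,
  \bigl|\PP_{\bar\mu}(X_m^N\in B)-\pi_1(B)\bigr|,
\]
where $\bar\mu$ ranges over all laws of $\bar X_0$ and $B$ over measurable sets.
In the notation of \cite{ssbc}, this is
$\sup_{\bar\mu}\mathrm{TV}_N(\bar\mu\bar K_m^{\mathrm{NRPT}},\bar\pi)$.

\subsection{Global communication barrier}
The \emph{rejection rate} of the pair $(n,n+1)$ is $r_n=1-\bar\pi(\alpha_n)<1$.
With $X_\beta,X_\beta'$ independent draws from $\pi_\beta$, the local barrier
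$\lambda$ and the GCB $\Lambda$ are
\[
  \lambda(\beta)=\tfrac12\,\EE|V(X_\beta)-V(X_\beta')|,\qquad
  \Lambda=\int_0^1\lambda(\beta)\,\dee\beta .
\]
The dependence of $\beta_n$, $\delta_n$ and $r_n$ on $N$ is left implicit.

\section{Uniform ergodicity: infinitely many chains}\label{sec:infinite}

\subsection{Assumptions}
The first assumption is \cite[Assumption 4.1]{ssbc}, required only for initial
laws that are point masses. We write $V_*\pi_\beta$ for the law of $V$ under
$\pi_\beta$.

\begin{assumption}\label{as:ele}
For every $x\in\mcX$:
\begin{enumerate}
\item \emph{(Exact reference draws.)} $K^{(\beta_0)}(x,\cdot)=\pi_0$.
\item \emph{(ELE.)} For $0\le n\le N$, if $X'\sim K^{(\beta_n)}(x,\cdot)$ then
$V(X')\sim V_*\pi_{\beta_n}$.
\end{enumerate}
\end{assumption}

The second is \cite[Assumption 4.2]{ssbc}, which says that the schedule divides
the barrier evenly.

\begin{assumption}\label{as:schedule}
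$\int_{\beta_n}^{\beta_{n+1}}\lambda(\beta)\,\dee\beta=\Lambda/N$ for $0\le n<N$.
\end{assumption}

\subsection{The limiting walk and the main theorem}
Let $\Pi$ be a Poisson process of rate $\Lambda>0$. The limiting walk
$(W,\epsilon)$ takes values in $[0,1]\times\{-1,1\}$ and starts at $(0,1)$. The
position $W$ has velocity $\epsilon$, which is reversed at the boundary and at
each jump of $\Pi$. Let $\tau_\infty$ be the time at which the walk first reaches
$(1,1)$, that is, the first time that $W=1$.

Before $\tau_\infty$, the product $U=\epsilon W$ has slope $\epsilon^2=1$ and is
replaced by $-U$ at each jump of $\Pi$. A reflection of $W$ at $0$ is simply $U$
passing through zero. Hence
\begin{equation}\label{eq:U}
  U(t)=\int_0^t(-1)^{\Pi(t)-\Pi(s)}\,\dee s,\qquad
  \tau_\infty=\inf\{t\ge0:|U(t)|=1\}.
\end{equation}
We use this formula to define $U(t)$ for all $t\ge0$. The walk controls NRPT as
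follows.

\begin{lemma}\label{lem:limit}
Let $\Lambda>0$, and let Assumptions \ref{as:moment}, \ref{as:ele} and
\ref{as:schedule} hold for all $N$. For every $t>0$,
\[
  \limsup_{N\to\infty}d_N(\lfloor tN\rfloor)\le\PP(\tau_\infty\ge t).
\]
\end{lemma}

The next estimate takes the place of the complex analysis in \cite{ssbc}.

\begin{proposition}\label{prop:tail}
Let $\Lambda>0$ and $M=\Lambda+1+1/(4\Lambda)$. For every $t\ge0$,
\[
  \PP(\tau_\infty\ge t)\le e^{1-t/M}.
\]
\end{proposition}

In particular, the Laplace transform
\[
  F(z)=\int_0^\infty e^{-zs}\,\PP(\tau_\infty>s+1)\,\dee s
\]
converges absolutely and is analytic for $\Re z>-1/M$. When $\Lambda\ge1$ we have
$M\le\Lambda+5/4$. This half-plane then contains the region
$\Re z>-1/(\Lambda+\sqrt2)$ to which $F$ is analytically continued in \cite{ssbc},
so the constant below is exactly the one defined there.

\begin{theorem}\label{thm:main}
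Let $\Lambda\ge1$. Then
\begin{equation}\label{eq:C}
  C(\Lambda):=\sup_{t\ge0}\,\lim_{R\to\infty}\frac1\pi\int_0^R
  \Re\Bigl(e^{ixt}F\Bigl(\frac{-1}{\Lambda+2}+ix\Bigr)\Bigr)\dee x\;\le\;e,
\end{equation}
and for every $t>1$,
\begin{equation}\label{eq:main1}
  \PP(\tau_\infty\ge t)\le C(\Lambda)\exp\Bigl(-\frac{t-1}{\Lambda+2}\Bigr).
\end{equation}
If Assumptions \ref{as:moment}, \ref{as:ele} and \ref{as:schedule} hold for all
$N$, then for every $t>1$,
\begin{equation}\label{eq:main2}
  \limsup_{N\to\infty}d_N(\lfloor tN\rfloor)
  \le C(\Lambda)\exp\Bigl(-\frac{t-1}{\Lambda+2}\Bigr).
\end{equation}
\end{theorem}

Two comments are in order. First, Theorem~\ref{thm:main} contains
\cite[Theorem 4.5]{ssbc}, which has $106$ in place of $e$, assumes third moments,
and states \eqref{eq:main2} for $t>2$ with $t-2$ in the exponent. Second,
\eqref{eq:main1} and \eqref{eq:main2} with the prefactor $e$ follow at once from
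Lemma~\ref{lem:limit} and Proposition~\ref{prop:tail}. The integral in
\eqref{eq:C} never has to be estimated. We use Fourier inversion only to recognize
$C(\Lambda)$ as the smallest constant for which \eqref{eq:main1} holds.

\section{Uniform ergodicity: finitely many chains}\label{sec:finite}

\subsection{The ancestral walk}
Lemma~\ref{lem:limit} is obtained from a bound for fixed $N$. Follow the state in
the target chain backwards through the swaps. If its lineage visits the reference
chain, the initial condition has been forgotten. In a signed coordinate, the
lineage is described by the Markov chain
\begin{equation}\label{eq:A}
  A_0=0,\qquad
  A_{k+1}=\begin{cases}
    1-A_k&\text{with probability }r_{N-|A_k|},\\
    1+A_k&\text{otherwise.}
  \end{cases}
\end{equation}
The two cases agree when $A_k=0$, so we may set $r_N=0$. The chain stays in
$\{1-N,\dots,N\}$ until
\[
  \tau_N=\inf\{k:A_k=N+1\},
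\]
at which time we stop it.

\begin{lemma}\label{lem:coupling}
Under Assumption~\ref{as:ele}, $d_N(m)\le\PP(\tau_N>m)$ for every integer $m\ge0$.
\end{lemma}

\subsection{A non-asymptotic bound}
The proof of Proposition~\ref{prop:tail} has an exact discrete counterpart. The
resulting bound is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:finite}
Under Assumption~\ref{as:ele}, for every $N\ge1$, every schedule and every
integer $m\ge0$,
\[
  d_N(m)\le e^{1-m/M_N},\qquad
  M_N=2N+2\sum_{n=0}^{N-1}(N-n)\frac{r_n}{1-r_n}.
\]
\end{theorem}

For comparison, \cite[Section 5]{ssbc} treats equal rejection rates $r$. It
expresses the hitting time tail exactly as an entry of a matrix power, and gives
the closed-form bound $[1-(1-r)^{2N}]^{\lfloor(m-1)/(2N+1)\rfloor}$. For
$r=\Lambda/N$ and large $N$, the latter decays on a time scale of order
$Ne^{2\Lambda}$, whereas $M_N=2N+N(N+1)r/(1-r)\sim(\Lambda+2)N$.

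\section{Discussion}\label{sec:discussion}

The proof explains why the time scale is linear in the GCB: it is set by the
largest mean hitting time of the limiting walk. For practical use,
Theorem~\ref{thm:finite} shows that under ELE any
$m\ge M_N(1+\log(1/\varepsilon))$ gives an error of at most $\varepsilon$. The
quantity $M_N$ depends only on rejection rates, which can be estimated from a run
of the algorithm.

We do not claim that the rate or the prefactor is optimal. The computations in
\cite{ssbc} suggest that $C(\Lambda)<1.2$, which our argument does not establish.
We have also left aside the companion results of \cite{ssbc} on reversible PT.

\appendix

\section{Tails of hitting times}

We first isolate the general argument.

\begin{lemma}\label{lem:tail}
In discrete or continuous time, let $\tau$ be a stopping time and $Y$ a process
such that $Y_{s\wedge\tau}-(s\wedge\tau)$ is a martingale. Suppose that
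$Y_{s\wedge\tau}$ stays in a fixed interval of length $M>0$. Then
$\PP(\tau\ge t)\le e^{1-t/M}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
For times $s\le s'$,
\[
  \EE[(s'\wedge\tau)-(s\wedge\tau)]
  =\EE[Y_{s'\wedge\tau}-Y_{s\wedge\tau}]\le M\,\PP(\tau>s).
\]
Letting $s'\to\infty$ gives
\[
  G(s):=\EE(\tau-s)_+\le M\,\PP(\tau>s).
\]
In discrete time this extends to all real $s\ge0$, because $G$ is non-increasing
and the right side is constant on each interval $[k,k+1)$. Thus $G(0)\le M$, and
$G(s)=\int_s^\infty\PP(\tau>v)\,\dee v$ is absolutely continuous with
$G'\le-G/M$ almost everywhere. Hence $G(s)\le Me^{-s/M}$. By Markov's inequality,
\[
  \PP(\tau\ge s+M)\le G(s)/M\le e^{-s/M}.
\]
This is the claim for $t\ge M$. For $t<M$ the claimed bound exceeds one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Between jumps $U$ has slope one. A jump at time $s$ changes $U$ by $-2U(s-)$ and
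leaves $U^2$ unchanged. Therefore
\[
  U(t)=t-2\int_{(0,t]}U(s-)\,\dee\Pi(s),\qquad
  U(t)^2=2\int_0^tU(s)\,\dee s,
\]
and so
\[
  \Lambda U(t)^2+U(t)-t
  =-2\int_{(0,t]}U(s-)\,\bigl(\dee\Pi(s)-\Lambda\,\dee s\bigr).
\]
The integrand is predictable and $|U(s-)|\le s$, so this is a martingale, and it
remains one when stopped at $\tau_\infty$. Up to that time $|U|\le1$, and hence
$Y=\Lambda U^2+U$ lies in $[-1/(4\Lambda),\Lambda+1]$. This interval has length
$M$, and Lemma~\ref{lem:tail} applies.
\end{proof}

\section{Coupling for finitely many chains}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
\emph{Step 1: common randomness.}
We use two standard facts about probability kernels between standard Borel spaces
\cite[Chapters 3 and 4]{kallenberg}. A kernel into a product space factors into
its first marginal and a conditional kernel. Moreover, every kernel can be
realized as a measurable function of its argument and an independent uniform
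variable. Apply these to the law of $(V(X'),X')$ under $X'\sim
K^{(\beta_n)}(x,\cdot)$, whose first marginal does not depend on $x$ by ELE. We
obtain measurable maps $\phi_n$ such that, for every $x$ and for independent
$v\sim V_*\pi_{\beta_n}$ and $\xi\sim\mathrm{Unif}(0,1)$,
\[
  \phi_n(x,v,\xi)\sim K^{(\beta_n)}(x,\cdot),\qquad
  V(\phi_n(x,v,\xi))=v\quad\text{almost surely}.
\]
Since $K^{(\beta_0)}(x,\cdot)=\pi_0$, we can take $\phi_0$ not to depend on $x$.

Run two copies of NRPT, started from $\bar\mu$ and from $\bar\pi$. Give them the
same fresh pair $(v,\xi)$ for each chain and iteration, and the same fresh uniform
variable for each swap. By \eqref{eq:alpha}, they make identical swap decisions.
Decisions in different iterations are independent, and a proposed swap of
$(n,n+1)$ is rejected with probability $r_n$.

Starting at chain $N$, undo the swaps of iterations $m,m-1,\dots,1$ in turn. Let
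$N-\ell_k$ be the chain reached after $k$ iterations have been undone, and call
$\ell_k$ the \emph{depth}. If $\ell_k=N$ for some $1\le k\le m$, then this lineage
was updated by $\phi_0$ in iteration $m-k+1$. The two copies agree along the
lineage from then on, since the same maps are applied to equal states. The target
component of the second copy has law $\pi_1$, so
\begin{equation}\label{eq:depth}
  d_N(m)\le\PP(\ell_k<N\text{ for all }k\le m).
\end{equation}

\emph{Step 2: the signed coordinate.}
For $1\le j\le N$, let \emph{link} $j$ join depths $j-1$ and $j$; its rejection
rate is $r_{N-j}$. Add dummy links $0$ and $N+1$ at the two ends, across which no
swap is made. In each iteration the links of one parity are active, and the parity
alternates (we extend this pattern to iteration $0$). Thus exactly one of the links
$\ell_k$ and $\ell_k+1$ is active in iteration $m-k$. Put $u_k=-\ell_k$ in the
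first case and $u_k=\ell_k+1$ in the second. Then $|u_k|$ is the next link to be
tried, and the link tried after it has the opposite parity. For $1\le j\le N$ this
gives the following transitions.
\begin{center}
\begin{tabular}{l|l|l}
 & swap accepted & swap rejected\\ \hline
$u_k=j$ (depth $j-1$) & $u_{k+1}=1+j$ (depth $j$) & $u_{k+1}=1-j$ (depth $j-1$)\\
$u_k=-j$ (depth $j$) & $u_{k+1}=1-j$ (depth $j-1$) & $u_{k+1}=1+j$ (depth $j$)
\end{tabular}
\end{center}
Also, $u_k=0$ leads to $u_{k+1}=1$. Each step uses a decision from a new
iteration, so $(u_k)$ follows the transition rule \eqref{eq:A} until it reaches
$N+1$, at which point $\ell_k=N$. It starts at $0$ or $1$. Since $A_1=1$, starting
at $1$ merely saves one step. The right side of \eqref{eq:depth} is therefore at
most $\PP(\tau_N>m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $a_j=r_{N-j}/(1-r_{N-j})$. For integers $1-N\le u\le N+1$, define
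\[
  g(u)=u+2\sum_{j=1}^{\max(u-1,\,-u)}j\,a_j .
\]
From a state $u=\pm j$ with $1\le j\le N$, the move to $1+u$ changes $g$ by
$1\pm2ja_j$, and the move to $1-u$ changes it by $1\mp2j$. Since
$(1-r_{N-j})a_j=r_{N-j}$, the mean change is $1$. Also $g(1)-g(0)=1$. Hence
$g(A_k)-k$, stopped at $\tau_N$, is a martingale. The values of $g$ lie in
$[1-N,g(N+1)]$, which has length $M_N$. Now apply Lemmas~\ref{lem:tail}
and~\ref{lem:coupling}.
\end{proof}

\section{Passage to infinitely many chains}

We need one observation about paths. The process $|U|$ is continuous and $U$
increases between jumps, so $U(\tau_\infty-)=1$. After time zero or any jump
before $\tau_\infty$, only one value of the next exponential waiting time would
place a jump at $\tau_\infty$. Hence, almost surely,
\begin{equation}\label{eq:cross}
  U(\tau_\infty+h)=1+h\quad\text{for all sufficiently small }h\ge0 .
\end{equation}

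\begin{proof}[Proof of Lemma~\ref{lem:limit}]
\emph{Step 1: $Nr_n\to\Lambda$ uniformly in $0\le n<N$.}
For $0\le a\le b\le1$ and independent $X\sim\pi_a$, $X'\sim\pi_b$, set
\[
  q(a,b)=\EE\int_0^{(V(X)-V(X'))_+}e^{-(b-a)y}\,\dee y .
\]
Then $r_n=\delta_n\,q(\beta_n,\beta_{n+1})$ by \eqref{eq:alpha}, and
$q(b,b)=\lambda(b)$ by symmetry. Because
$\pi_0\wedge\pi_1\le\pi_0^{1-\beta}\pi_1^\beta\le\pi_0+\pi_1$, the density
$\pi_\beta(x)$ is continuous in $\beta$ and bounded by a fixed multiple of
$\pi_0(x)+\pi_1(x)$. By Assumption~\ref{as:moment} and dominated convergence, $q$
is continuous, and hence uniformly continuous. As $\Lambda>0$, the energy is not
almost everywhere constant, so $\min\lambda>0$.

By Assumption~\ref{as:schedule} and the mean value theorem,
$\Lambda/N=\delta_n\lambda(b_n)$ for some $b_n\in[\beta_n,\beta_{n+1}]$. It follows
that $\max_n\delta_n\to0$ and that
\[
  Nr_n=\Lambda\,\frac{q(\beta_n,\beta_{n+1})}{q(b_n,b_n)}\to\Lambda
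  \quad\text{uniformly in }n .
\]

\emph{Step 2: driving the walk by $\Pi$.}
Let $\Delta_k=\Pi((k+1)/N)-\Pi(k/N)$, and define
\[
  \tilde A_0=0,\qquad \tilde A_{k+1}=1+(-1)^{\Delta_k}\tilde A_k,\qquad
  \tilde\tau_N=\inf\{k:\tilde A_k>N\}.
\]
Up to $\tilde\tau_N$ this is the chain \eqref{eq:A} with every rejection rate
replaced by $p_N=\PP(\Delta_k\text{ is odd})=(1-e^{-2\Lambda/N})/2$. Note that
$Np_N\to\Lambda$. Coupling the two chains one step at a time and using Step~1, we
get
\begin{equation}\label{eq:compare}
  \bigl|\PP(\tau_N>tN)-\PP(\tilde\tau_N>tN)\bigr|
  \le tN\max_{n<N}|r_n-p_N|\to0 .
\end{equation}

\emph{Step 3: comparison with $U$.}
By \eqref{eq:U},
\[
  NU\Bigl(\frac{k+1}{N}\Bigr)=\theta_k+(-1)^{\Delta_k}NU\Bigl(\frac kN\Bigr),
\]
where $|\theta_k|\le1$, and $\theta_k=1$ if $\Delta_k=0$. Subtracting the
recursion for $\tilde A$ and using induction gives
\[
  |\tilde A_k-NU(k/N)|\le2\,\Pi(k/N).
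\]
Since $U$ is right-continuous, $\tilde A_{\lceil sN\rceil}/N\to U(s)$ for every
$s\ge0$. On the event $\{\tau_\infty<t\}$, \eqref{eq:cross} almost surely provides
some $s<t$ with $U(s)>1$, and so $\tilde\tau_N\le tN$ for all large $N$. By the
reverse Fatou lemma,
\[
  \limsup_{N\to\infty}\PP(\tilde\tau_N>tN)\le\PP(\tau_\infty\ge t).
\]
Together with \eqref{eq:compare} and Lemma~\ref{lem:coupling}, this proves the
claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Fourier's integral theorem in the Dirichlet--Jordan form
\cite[Section 1.9]{titchmarsh}: if $f$ is integrable on $\mathbb{R}$ and has
bounded variation near $t$, then
\begin{equation}\label{eq:jordan}
  \lim_{R\to\infty}\frac1\pi\int_0^R\!\int_{\mathbb{R}}f(s)\cos(x(t-s))
  \,\dee s\,\dee x=\frac{f(t+)+f(t-)}{2}.
\end{equation}
Let $\gamma=1/(\Lambda+2)$. Set $f(s)=e^{\gamma s}\,\PP(\tau_\infty>s+1)$ for
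$s\ge0$ and $f(s)=0$ for $s<0$. Since $\gamma<1/M$, Proposition~\ref{prop:tail}
shows that $f$ is integrable and that $0\le f\le e$. It is also right-continuous
and locally of bounded variation.

For this $f$, the inner integral in \eqref{eq:jordan} equals
$\Re(e^{ixt}F(-\gamma+ix))$. The right side of \eqref{eq:jordan} is at most
$\sup f$, and it equals $f(t)$ outside a countable set. By right-continuity,
\[
  C(\Lambda)=\sup_{s\ge0}f(s)\le e,
\]
which is \eqref{eq:C}. Thus $\PP(\tau_\infty>s+1)\le C(\Lambda)e^{-\gamma s}$ for
all $s\ge0$, and letting $s\uparrow t-1$ gives \eqref{eq:main1}.
Lemma~\ref{lem:limit} then gives \eqref{eq:main2}.
\end{proof}

\begin{remark}
The proof does not use the closed form of $F$ given in \cite{ssbc} (see also
\cite[Eq.~(64)]{angelani}), but that formula is easily recovered. For $z>0$, put
$\rho=\sqrt{z^2+2\Lambda z}$ and
\[
  \psi(u)=\cosh(\rho u)+\frac z\rho\sinh(\rho u),\qquad D(z)=\psi(1).
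\]
Then $\psi'(u)+\Lambda(\psi(-u)-\psi(u))=z\psi(u)$, so $e^{-zt}\psi(U(t))$ is a
martingale. Optional stopping and \eqref{eq:cross} give
$\EE e^{-z\tau_\infty}=1/D(z)$. As $\tau_\infty\ge1$, this reads
$D(z)(1-zF(z))=e^z$. The function $D$ is entire, so the identity extends to
$\Re z>-1/M$. On that half-plane $D$ therefore has no zeros, and
$F(z)=(D(z)-e^z)/(zD(z))$ for $z\ne0$.
\end{remark}

\end{document}
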